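# Stability Under Reweighting and the Label Complexity of Active Learning over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based active learning fits a real-valued class by least squares and classifies by the sign of the fit. When the class is misspecified, the choice of which labels to query changes the best fit itself.

Passive learning only needs the best fit on the data distribution to have the Bayes sign and a margin. Recent work obtains exponential label savings for convex classes by requiring the same on every subdistribution.

We study the whole range between these assumptions, for bounded convex classes of finite dimension $d$. Suppose that the best fit keeps the Bayes sign and a constant margin under all reweightings of ratio at most $K$, and that the Bayes risk is at most $\nu$. The case $K=1$ is the passive assumption. For target excess risk $\epsilon$, put $T=\nu/(K\epsilon)$. Given these parameters, $\tilde O(d\sqrt T+d^2)$ labels suffice under Massart noise, and $\tilde O(dT^{2/3}+d^2)$ suffice without it. For a small constant margin, both terms in $T$ are optimal up to logarithms, the first provided that $d\gtrsim\log T$. In polynomial time with an offline regression oracle, $\tilde O(dT+d^2)$ labels suffice. If sparse noisy parities are hard, no learner running in time polynomial in $d$, $1/\epsilon$ and the inverse margin can improve this last exponent of $T$, even under Massart noise.

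## 1 Introduction

Minimizing the zero-one loss is usually intractable, so classifiers are often trained by regression. In passive learning this does not require a correct model. If the least-squares fit in a $d$-dimensional convex class has the Bayes sign and margin $\gamma$, then $\tilde O(d/(\gamma^2\epsilon))$ labels give excess risk $\epsilon$.

An active learner sees labels from a distribution of its own making, on which the best fit may be quite different. Aiyer, Ganju, Sridharan and Sriraman [1, 16] handle this by assuming that the fit is well behaved on *every* subdistribution. They ask which assumptions regression really needs, in the passive and in the active setting.

We give a quantitative answer. Call an instance *$(\gamma,K)$-stable* if the fit keeps the Bayes sign and margin $\gamma$ whenever inputs are reweighted by factors in $[1/K,1]$. With $\nu$ a bound on the Bayes risk, the worst-case label complexity is governed by

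$$T=\frac{\nu}{K\epsilon}.$$

For constant $\gamma$ our results are as follows.

| Learner | Noise condition | Upper bound | Lower bound |
|---|---|---|---|
| Unrestricted | Massart | $\tilde O(d\sqrt T+d^2)$ | $\Omega(d\sqrt T/\log T)$ |
| Unrestricted | None | $\tilde O(dT^{2/3}+d^2)$ | $\Omega(dT^{2/3})$ |
| Polynomial time, regression oracle | Either | $\tilde O(dT+d^2)$ | $\Omega(d^{1-\alpha}T)$ |

The algorithms take $\gamma$, $K$ and $\nu$ as inputs. The lower bounds need $T$ above a constant. The first two hold for $\gamma\le 1/16$, and the first needs $d\gtrsim\log T$. The third assumes hardness of sparse noisy parities and $1/\epsilon\le\mathrm{poly}(d)$. It holds for every $\alpha>0$, at a constant margin that depends on $\alpha$ and on the exponents of these polynomials.

The bounds have three consequences.

- **The passive assumption already gives savings.** At $K=1$, least squares needs about a $\nu$ fraction of the passive labels, plus $\tilde O(d^2)$. The dependence on $1/\epsilon$ is polylogarithmic when $\nu=O(\epsilon)$, however poorly the class models the conditional probabilities. A version of this guarantee holds for every distribution (Theorem 3.1).
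- **Exponential savings need nearly $K=\nu/\epsilon$, and no more.** For a small constant margin and $d\gtrsim\log(1/\epsilon)$, the worst-case label complexity is polynomial in $d$ and $\log(1/\epsilon)$ exactly when $T$ is.
- **Efficiency has a quadratic price.** Under Massart noise and the hardness assumption, polynomial-time learners pay $T$ where unrestricted learners pay $\sqrt T$.

The exponents have a common origin. Regression reaches accuracy $\rho$ with about $d\nu/(K\rho)$ labels. Improving $\rho$ to $\epsilon$ by minimizing the zero-one loss costs about $d\rho/\epsilon$ under Massart noise and $d\rho^2/\epsilon^2$ otherwise. Balancing these costs gives the first two rows, and omitting the second step gives the third.

We do not determine whether the additive $d^2$ is necessary, and we do not optimize the dependence on $\gamma$.

### 1.1 Related Work

Regression-based active learning has mostly been analyzed under realizability [17, 19, 24, 25]. Zhu and Nowak [25] also allow uniform misspecification of order $\epsilon$. The closest work is [1] and its later version [16]. Under the subdistribution assumption and Massart noise, [16] uses $\tilde O(\theta d/\gamma^2)$ labels, where $\theta\lesssim d$ is a disagreement coefficient. For non-atomic marginals, taking $K=1/\epsilon$ recovers this bound with $\theta$ replaced by $d$. That paper also treats multiclass losses and general complexity measures, which we do not. We borrow from [1, 16] the idea of refitting in each epoch and returning a cascade of the fits.

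With unrestricted computation, minimax label complexity is described by the star number [18]. This is infinite for halfspaces in the plane, so those bounds do not give the savings above.

Active linear regression [7, 15] uses leverage scores and related sampling schemes. Its label cost for a given additive error scales with the optimal *squared* loss, which can be constant even for noiseless labels. We instead sample the residual from a pseudo-label. This is the doubly robust estimator of [23], used for active learning with weak labelers in [8]. We also use online leverage scores [10], an exchangeability argument as in [9], and the median selection rule of [20]. Staged designs with pseudo-labels appear under realizability in [17].

Our lower bounds build on three known obstacles: finding a rare point [11], encoded by nearly orthogonal vectors as in [14]; estimating a small bias [4, 21]; and the computational hardness of Massart noise [6, 13]. Hiding a key where only a large sample reveals it goes back to [12]. In our construction the hidden key also forces every permitted least-squares fit to be correct.

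## 2 Learning Framework

| Symbol | Meaning |
|---|---|
| $\eta(x)$ | $\mathbb E[y\mid x]$ |
| $f_w$, $v_w$ | best fit under weight $w$, and its parameter |
| $K$ | permitted ratio of weights |
| $\nu_{\gamma,K}$ | robust margin error |
| $T$ | $\nu/(K\epsilon)$ |
| $\ell_A(x)$ | leverage of $x$ with respect to $A$ |

Table 1: **Notation.**

### 2.1 Problem Setting

Examples $(x_t,y_t)$ are drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{-1,+1\}$. Write $h_f=\operatorname{sign}f$, with $\operatorname{sign}0=1$, and $\operatorname{err}(h)=\mathbb P[h(x)\ne y]$. The excess risk of $h$ is

$$\mathcal E(h)=\operatorname{err}(h)-\operatorname{err}(h_\eta)=\mathbb E\big[|\eta(x)|\,\mathbb 1\{h(x)\ne h_\eta(x)\}\big].$$

Our algorithms decide whether to query $y_t$ when $x_t$ arrives. Our lower bounds allow the learner to know the marginal of $x$ and to return to earlier points. A learner *succeeds with $N$ labels* if it makes at most $N$ queries and outputs $h$ with $\mathcal E(h)\le\epsilon$.

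Throughout, $\epsilon,\delta\in(0,1)$, $\gamma\in(0,1]$, $\nu\le1$ and $K\ge1$. The notation $\tilde O$ hides factors polylogarithmic in $d/(\gamma\epsilon\delta)$.

### 2.2 Reducing Classification to Weighted Regression

As in [1], the class $\mathcal F$ is convex and has finite pseudo-dimension. We scale its values to $[-1,1]$.

**Lemma 2.1.** *The span of $\mathcal F$ has dimension at most $\mathrm{Pdim}(\mathcal F)+1$.*

*Proof.* Let $f_0,\dots,f_j\in\mathcal F$ be linearly independent. There are $j$ points at which the evaluation matrix of $f_1-f_0,\dots,f_j-f_0$ is invertible. By convexity, the restriction of $\mathcal F$ to these points contains a nondegenerate simplex in $\mathbb R^j$. Any interior point witnesses pseudo-shattering. □

After taking the closure, we may therefore write

$$\mathcal F=\{\langle v,\phi(\cdot)\rangle:v\in V\},$$

with $V\subset\mathbb R^d$ compact and convex and $\phi$ bounded. We call $d$ the dimension, and assume that the learner can evaluate $\phi$.

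Let $\mathcal W_K$ be the set of measurable $w:\mathcal X\to[1/K,1]$. For such $w$, put $\|g\|_w^2=\mathbb E[w(x)g(x)^2]$ and

$$f_w=\langle v_w,\phi\rangle\in\operatorname*{argmin}_{f\in\mathcal F}\mathbb E[w(x)(f(x)-y)^2].$$

Write $f^*$ for the fit with $w\equiv1$. We discard the null set on which $\phi(x)$ lies outside the range of $\mathbb E[\phi\phi^\top]$. All values $f_w(x)$ are then uniquely determined.

**Assumption 2.2** ($(\gamma,K)$-Stability). *For every $w\in\mathcal W_K$, $h_\eta(x)f_w(x)\ge\gamma$ almost surely.*

**Assumption 2.3** (Massart Noise [22]). *$|\eta(x)|\ge\gamma$ almost surely.*

Our efficient algorithm needs neither assumption. Its guarantee uses the following quantity, defined for every distribution.

**Definition 2.4.** *The robust margin error is*

$$\nu_{\gamma,K}=\mathbb P\Big[\inf_{w\in\mathcal W_K}y f_w(x)<\gamma\Big].$$

The infimum can be taken over a countable dense subset of $\{v_w\}\subset\mathbb R^d$, so it is measurable. Define the *stable set*

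$$G=\{x:\ h_{f^*}(x)f_w(x)\ge\gamma\text{ for all }w\in\mathcal W_K\}.$$

Then

$$\nu_{\gamma,K}=\mathbb P[x\notin G\ \text{ or }\ y\ne h_{f^*}(x)].\tag{1}$$

At $K=1$ this is the ordinary margin error of $f^*$. Under Assumption 2.2, $G$ has full measure and $\nu_{\gamma,K}$ equals the Bayes risk.

### 2.3 Diverging from the Subdistribution Assumption

The assumption of [1, 16] lies at one end of the stability scale.

**Proposition 2.5.** *Let the marginal of $x$ be non-atomic. Suppose that, for every set $C$ of positive mass, every least-squares fit $f$ on $C$ satisfies $h_\eta f\ge\gamma$ almost surely on $C$. Then Assumption 2.2 holds for every $K$.*

*Proof.* Fix $w$ and let $E=\{h_\eta f_w<\gamma\}$. By Lyapunov's convexity theorem, some set $C$ satisfies $\mathbb E[\mathbb 1_C\,\xi]=\mathbb E[w\,\xi]$ for the finite-dimensional vector $\xi=(1,\mathbb 1_E,\eta\phi,\phi\phi^\top)$. Then $f_w$ is a least-squares fit on $C$. Hence $0=\mathbb P[C\cap E]=\mathbb E[w\mathbb 1_E]\ge\mathbb P[E]/K$. □

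**Example 2.6** (Every value of $K$ occurs). Let $x$ be uniform on $[0,1]$ and let $I$ be an interval of length $\mu\le1/2$. Set $\eta=-1$ on $I$ and $\eta=1/2$ elsewhere. Take $\mathcal F=\{u-\mathbb 1_I:u\in[0,1]\}$. If $I$ and its complement have weighted masses $W$ and $W'$, the best fit has $u=W'/(2(W+W'))$. So the instance is $(1/4,K)$-stable exactly when $K\le(1-\mu)/\mu$.

## 3 Selective Sampling with Pseudo-Labels

**Offline Regression Oracle:** Given weights $w_t>0$, inputs $x_t$ and real targets $\tilde y_t$, the oracle returns a minimizer over $v\in V$ of $\sum_t w_t(\langle v,\phi(x_t)\rangle-\tilde y_t)^2$. The targets need not lie in $[-1,1]$.

For a positive semidefinite $A$, write $\|u\|_A^2=u^\top Au$ and

$$\ell_A(x)=\sup_u\big(2\langle u,\phi(x)\rangle-\|u\|_A^2\big).$$

This equals $\phi(x)^\top A^+\phi(x)$ if $\phi(x)$ is in the range of $A$, and is infinite otherwise. It is nonincreasing in $A$. When it is finite, Cauchy–Schwarz gives

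$$\langle u,\phi(x)\rangle^2\le\|u\|_A^2\,\ell_A(x).\tag{2}$$

### 3.1 Algorithm Overview

The algorithm maintains an undecided region, whose mass bound halves in each epoch. Decided points cannot be dropped from the regression, because stability covers only weights of at least $1/K$. They stay in the fit with weight $1/K$, and their decided signs serve as pseudo-labels. A small random sample of their true labels removes the resulting bias.

The inputs are $\gamma,K,\epsilon,\delta$ and a rate $\lambda\ge0$. Let $p_m=2^{1-m}$, and let $M$ be the least $m\ge1$ with $p_m\le\lambda+d\epsilon$. Put

$$\delta'=\frac{\delta}{6M},\qquad J=\lceil8\ln(1/\delta')\rceil,\qquad B=C_1d\ln\frac{2d}{\gamma\epsilon\delta},$$

$$n_m=\Big\lceil\frac{16C_0B^2}{\gamma^2p_m}\Big\rceil\quad(m<M),\qquad n_M=\Big\lceil\frac{C_0B}{\gamma^2\epsilon}\Big\rceil.$$

Here $C_0\ge1$ is the absolute constant of Lemma 6.4. The absolute constant $C_1$ is large enough that $B\ge2d\ln(en_m)+\ln(1/\delta')$ for every $m$.

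**Procedure** $\mathrm{Fit}(w,g,a,n)$

1. Set $\kappa=1+an/B$ and $A_0=0$.
2. For $t=1,\dots,n$:
   - Receive a fresh $x_t$ and set $A_t=A_{t-1}+w(x_t)\phi(x_t)\phi(x_t)^\top$.
   - Set $\tau_t=w(x_t)\ell_{A_t}(x_t)$ and $q_t=\min\{1,\kappa\tau_t\}$.
   - Draw independent $Q_t^1,\dots,Q_t^J\sim\mathrm{Bernoulli}(q_t)$. Query $y_t$ if any of them is $1$.
3. For each $j\le J$, obtain $v^j$ from the oracle with weights $w(x_t)$ and targets
$$\tilde y_t^j=g(x_t)+\frac{Q_t^j}{q_t}\big(y_t-g(x_t)\big)\qquad(0/0=0).$$
4. Among the $v^j$, let $\hat v$ be the center of the smallest $\|\cdot\|_{A_n}$-ball containing more than half of them. Return $\hat f=\langle\hat v,\phi\rangle$ and $A_n$.

**Algorithm 1** Selective Sampling with Pseudo-Labels

1. Set $U_1=\mathcal X$ and $g_1\equiv0$.
2. For $m=1,\dots,M$:
   - Let $w_m=1$ on $U_m$ and $w_m=1/K$ elsewhere.
   - Compute $(\hat f_m,A^{(m)})=\mathrm{Fit}(w_m,g_m,p_m+4\lambda,n_m)$.
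   - If $m<M$, set $U_{m+1}=\{x\in U_m:\ell_{A^{(m)}}(x)\ge\gamma^2/(C_0B)\}$. Let $g_{m+1}=h_{\hat f_m}$ on $U_m\setminus U_{m+1}$, and $g_{m+1}=g_m$ elsewhere.
3. Return $\hat h$, equal to $h_{\hat f_M}$ on $U_M$ and to $g_M$ elsewhere.

The regions $U_m$ and all query decisions depend only on unlabeled data and internal randomness.

### 3.2 Overview of Algorithm Analysis

Suppose that $\mathbb E[w(y-g)^2]\le a$. Lemma 6.4 shows that Fit then attains the accuracy bound of least squares on $n$ labeled points while querying about an $a$ fraction of them. Two kinds of points contribute to $a$.

- **Case 1: ($x$ is undecided).** These points have weight $1$ and total mass at most $p_m$.
- **Case 2: ($x$ is decided).** These points have weight $1/K$. Their pseudo-labels are wrong with total probability at most $\nu_{\gamma,K}$.

Thus the query rate falls geometrically until it reaches about $\nu_{\gamma,K}/K$. The squared loss of the fit does not enter this calculation.

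### 3.3 Analysis

**Theorem 3.1.** *Let $\mathcal D$ be any distribution, let $\mathcal F$ be a convex class of dimension $d$ with values in $[-1,1]$, and let $\lambda\ge\nu_{\gamma,K}/K$. With probability at least $1-\delta$, Algorithm 1 returns $\hat h$ with*

$$\mathbb P[x\in G,\ \hat h(x)\ne h_{f^*}(x)]\le\epsilon,\qquad \operatorname{err}(\hat h)\le\nu_{\gamma,K}+\epsilon,$$

*and its number of label queries is*

$$\tilde O\Big(\frac{d\lambda}{\gamma^2\epsilon}+\frac{d^2}{\gamma^2}\Big).$$

*It uses $\tilde O(d/(\gamma^2\epsilon))$ unlabeled points, $\tilde O(1)$ oracle calls, and $\tilde O(\mathrm{poly}(d))$ arithmetic operations per point.*

*In particular, under Assumption 2.2 with Bayes risk at most $\nu$, taking $\lambda=\nu/K$ succeeds with $\tilde O((dT+d^2)/\gamma^2)$ labels.*

*Proof.* Each epoch uses fresh data, so Lemma 6.4 applies conditionally on the past. With probability at least $1-6M\delta'=1-\delta$, its conclusions hold in every epoch. We work on this event.

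*Masses and queries.* For $m<M$, part (a) of the lemma with $s=\gamma^2/(C_0B)$ gives

$$\mathbb P[U_{m+1}]\le\frac{8C_0B^2}{\gamma^2n_m}\le p_{m+1}.$$

For $m<M$ we also have $p_m+4\lambda\le5p_m$. By part (b), such an epoch makes $O(JB^2/\gamma^2)$ queries. In the last epoch, $p_M+4\lambda\le5\lambda+d\epsilon$, so the number of queries is

$$O\Big(JB\Big(\frac{\lambda}{\gamma^2\epsilon}+\frac d{\gamma^2}\Big)\Big).$$

Since $M\le2+\log_2(1/\epsilon)$, the label bound follows. The unlabeled bound follows from $p_m>d\epsilon$ for $m<M$. There are $MJ$ oracle calls. None of this has used the lower bound on $\lambda$.

*Correctness.* We show by induction that $g_m=h_{f^*}$ on $G\setminus U_m$. This is vacuous for $m=1$. Suppose it holds for $m$. Since $g_m=0$ on $U_m$, equation (1) gives

$$\mathbb E[w_m(y-g_m)^2]\le\mathbb P[U_m]+\frac{4\nu_{\gamma,K}}K\le p_m+4\lambda.$$

Part (c) of the lemma therefore yields

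$$\|\hat v_m-v_{w_m}\|_{A^{(m)}}^2\le C_0B,\qquad\|\hat f_m-f_{w_m}\|_{w_m}^2\le\frac{C_0B}{n_m}.\tag{3}$$

If $m<M$ and $x\in U_m\setminus U_{m+1}$, then (2) and (3) give $|\hat f_m(x)-f_{w_m}(x)|<\gamma$. For $x\in G$ this forces $h_{\hat f_m}(x)=h_{f^*}(x)$, which completes the induction.

At a point of $G\cap U_M$ with $\hat h\ne h_{f^*}$, we have $w_M=1$ and $|\hat f_M-f_{w_M}|\ge\gamma$. By (3), these points have mass at most $C_0B/(\gamma^2n_M)\le\epsilon$. The error bound now follows from (1). □

Under Massart noise, $K$ and $\nu$ need not be known separately.

**Corollary 3.2.** *Suppose Assumptions 2.2 and 2.3 hold and the Bayes risk is at most $\nu$. Given only $\gamma,\epsilon,\delta$ and a bound $\bar T\ge\max\{1,T\}$, a polynomial-time learner with the regression oracle succeeds with $\tilde O(d\bar T/\gamma^3+d^2/\gamma^2)$ labels, with probability at least $1-\delta$.*

*Proof.* Let $\epsilon_0=\gamma\epsilon/17$. For each power of two $K'\in[1,2/\epsilon]$, run Algorithm 1 with ratio $K'$, accuracy $\epsilon_0$ and $\lambda=2\bar T\epsilon$. The query bound holds for every run. The largest such $K'$ not exceeding $K$ satisfies $\nu/K'\le\lambda$. Its output $h^\circ$ thus has $\mathbb P[h^\circ\ne h_\eta]\le\epsilon_0$.

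Using $\tilde O(1/\epsilon)$ unlabeled points, mark every pair of outputs with disagreement mass above $16\epsilon_0/\gamma$, and no pair with mass below $4\epsilon_0/\gamma$. For each marked pair, query $\tilde O(1/\gamma^2)$ points of disagreement and eliminate the output with more mistakes.

In a marked pair containing $h^\circ$, the conditional mean of $yh^\circ(x)$ on the disagreement region is at least $\gamma-2(\gamma/4)=\gamma/2$. By Hoeffding's inequality, $h^\circ$ wins all its comparisons with high probability. Any survivor then differs from $h_\eta$ on mass at most $17\epsilon_0/\gamma=\epsilon$. Dividing $\delta$ among the $\tilde O(1)$ steps completes the proof. □

## 4 Optimal Rates with Unrestricted Computation

**Theorem 4.1.** *Let $\mathcal F$ be as in Theorem 3.1. Suppose Assumption 2.2 holds and the Bayes risk is at most $\nu$. Given $\gamma,K,\nu,\epsilon,\delta$, there is a learner that, with probability at least $1-\delta$, succeeds with*

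$$\tilde O\big((dT^{2/3}+d^2)/\gamma^2\big)$$

*labels. If Assumption 2.3 also holds, there is one that succeeds with*

$$\tilde O\big((d\sqrt T+d^2)/\gamma^2\big)$$

*labels. Both use polynomially many unlabeled points, and their query decisions do not depend on labels.*

The proof refines a coarse fit separately on each level of leverage. High levels have little mass, and low levels admit short lists of candidate classifiers.

*Proof.* Let $\rho=\epsilon\max\{1,T^{1/3}\}$ in the first case and $\rho=\epsilon\max\{1,\sqrt T\}$ in the second. We divide $\delta$ equally among the $\tilde O(1)$ events below and write $\delta''$ for one share.

*Step 1: a coarse fit.* Run Algorithm 1 with accuracy $\rho$ and $\lambda=\nu/K$. This takes

$$\tilde O\big((dT\epsilon/\rho+d^2)/\gamma^2\big)\tag{4}$$

labels. Write $U=U_M$, $A=A^{(M)}$, $\hat v=\hat v_M$ and $v^\circ=v_{w_M}$. By the proof of Theorem 3.1, $\hat h=h_\eta$ almost surely outside $U$, and

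$$\mathbb P[\hat h\ne h_\eta]\le\rho,\qquad\|\hat v-v^\circ\|_A^2\le C_0B.$$

Moreover, $h_\eta\langle v^\circ,\phi\rangle\ge\gamma$ almost surely.

*Step 2: levels.* Let $j_*$ be the least integer with $2^{-j_*}\le\gamma^2/(C_0B)$. Define

$$X_0=\{x\in U:\ell_A(x)\ge1\},\qquad X_j=\{x\in U:2^{-j}\le\ell_A(x)<2^{1-j}\}\quad(1\le j\le j_*).$$

By (2), $\hat h=h_\eta$ almost surely outside these sets. Lemma 6.4(a) gives

$$\mathbb P[X_j]\le8B\,2^j/n_M\le8\cdot2^j\gamma^2\rho.\tag{5}$$

*Step 3: candidate lists.* Put $\epsilon'=\epsilon/(7(j_*+1))$. Draw a fresh unlabeled sample $S$ of size $N_S=\tilde O(d/\epsilon)$, large enough for Lemma 6.3 at accuracy $\epsilon'$. For each $j$ we build a list $H_j$ of halfspaces $\operatorname{sign}\langle v,\phi\rangle$, one of which agrees with $h_\eta$ on $S\cap X_j$.

For $j=0$, take one halfspace for each sign pattern that halfspaces realize on $S$. Sauer's lemma gives $\ln|H_0|=\tilde O(d)$.

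For $j\ge1$, let $s=2^{1-j}$. Include every $v$ obtained from $\hat v$ by adding at most $sC_0B/\gamma^2$ vectors of the form $\pm(\gamma/s)A^+\phi(x)$, with $x\in S\cap X_j$. To see that this suffices, run the Perceptron from $\hat v$. If $v$ misclassifies some $x\in S\cap X_j$ relative to $h_\eta$, replace it by

$$v'=v+(\gamma/s)h_\eta(x)A^+\phi(x).$$

Since $\phi(x)$ is in the range of $A$,

$$\|v'-v^\circ\|_A^2-\|v-v^\circ\|_A^2=\frac{2\gamma}s h_\eta(x)\langle v-v^\circ,\phi(x)\rangle+\frac{\gamma^2}{s^2}\ell_A(x)\le-\frac{\gamma^2}s.$$

The process therefore stops within $sC_0B/\gamma^2$ updates, at a member of $H_j$.

We have $|H_j|\le(2N_S+1)^{sC_0B/\gamma^2}$, and the exponent exceeds $1$ by the choice of $j_*$. So for every $j\ge0$ there is a deterministic bound

$$\ln(2|H_j|/\delta'')\le b_j=\tilde O(2^{-j}d/\gamma^2).$$

Together with (5), this gives

$$b_j\,\mathbb P[X_j]=\tilde O(d\rho).\tag{6}$$

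Now delete from $H_j$ every $h$ that disagrees with $\hat h$ on more than $3\rho N_S$ points of $S\cap X_j$. Apply Lemma 6.3 to the sets $X_j\cap\{h\ne\hat h\}$, and to the sets $X_j\cap\{h\ne h_\eta\}$, as $h$ ranges over halfspaces. Each family has VC dimension at most $d$, and $h_\eta$ is almost surely a halfspace. We obtain two facts.

- The member $h_j^\circ$ that agrees with $h_\eta$ on $S\cap X_j$ survives, since its empirical disagreement with $\hat h$ is at most $2\rho+\epsilon'$. It satisfies $\mathbb P[X_j\cap\{h_j^\circ\ne h_\eta\}]\le\epsilon'$.
- Every survivor satisfies $\mathbb P[X_j\cap\{h\ne\hat h\}]\le7\rho$, and hence $\mathbb P[X_j\cap\{h\ne h_\eta\}]\le8\rho$.

*Step 4: selection.* Draw $N_j$ fresh points, query those in $X_j$, and choose the survivor $h_j$ with the fewest mistakes. Let $e_j(h)$ and $\hat e_j(h)$ be the mean and the empirical mean of

$$\mathbb 1\{x\in X_j\}\big(\mathbb 1\{h(x)\ne y\}-\mathbb 1\{h_\eta(x)\ne y\}\big).$$

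The second moment $\sigma_j^2(h)$ of this variable is at most $8\rho$. Under Massart noise it is also at most $e_j(h)/\gamma$. Bernstein's inequality gives, for all survivors,

$$|\hat e_j(h)-e_j(h)|\le\sqrt{2\sigma_j^2(h)b_j/N_j}+2b_j/N_j.$$

Take $N_j=\lceil C\rho b_j/\epsilon'^2\rceil$ in the first case and $N_j=\lceil Cb_j/(\gamma\epsilon')\rceil$ in the second, for a large absolute constant $C$. The right side is then at most $e_j(h)/2+\epsilon'$. Comparing $h_j$ with $h_j^\circ$ gives $e_j(h_j)\le7\epsilon'$.

Output $h_j$ on each $X_j$ and $\hat h$ elsewhere. The excess risk is at most $7(j_*+1)\epsilon'=\epsilon$.

By (6) and a Chernoff bound, Step 4 takes $\tilde O(d\rho^2/\epsilon^2)$ labels in the first case and $\tilde O(d\rho/(\gamma\epsilon))$ in the second. Adding (4) and substituting $\rho$ proves both bounds. The sets $X_j$ and the sizes $N_j$ do not depend on labels. □

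## 5 Lower Bounds

### 5.1 Construction Overview

We start from a hard classification problem indexed by a secret, and attach *hint points* whose labels are slightly biased toward that secret. The hints have enough mass to control every permitted population fit. Their bias is nevertheless too small to detect with few queries.

**Definition 5.1.** *A puzzle with margin $\gamma\le1/4$ and secret length $n$ consists of:*

- *a distribution $P$ on a finite set $Z$;*
- *a prior on secrets $s\in\{\pm1\}^n$, with conditional label means $\eta_s:Z\to[-1,1]$;*
- *scores $\Psi_v(z)=\Psi_0(z)+\langle v,\chi(z)\rangle\in[-1,1]$, for $v\in[-1,1]^n$.*

*We require, for all $z$, all coordinates $i$ and all secrets in the support of the prior,*

$$\|\chi(z)\|_1\le1,\qquad\mathbb E_P|\chi_i(z)|\le1/n,\qquad h_{\eta_s}(z)\Psi_s(z)\ge2\gamma.$$

**Lemma 5.2** (Embedding). *Fix a puzzle, an integer $m\ge1$, parameters $K$, $\epsilon$ and $\nu\le1/2$, and $0<R\le\gamma T/128$. There are a convex class of dimension $mn+1$ and a family of distributions with a common marginal that have the following properties.*

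1. *Every member satisfies Assumption 2.2 and has Bayes risk at most $\nu$. If $|\eta_s|\ge\gamma$ for all secrets, every member also satisfies Assumption 2.3.*
2. *Suppose a learner succeeds on every member with probability at least $0.99$, using $N\le10^{-6}m\gamma T/R$ labels. Then one simulation of it solves the puzzle to excess risk $100/R$, using at most $100N/m$ labels, with probability at least $0.9$ over the secret and all other randomness.*

*Proof.* Let $p=R\epsilon$, so that $p\le\nu$. Let $\sigma$ be the smallest integer power of two with $\sigma^2\ge2R/(\gamma T)$. Then

$$\sigma^2\le\frac{8R}{\gamma T}\le\frac1{16}.$$

The domain consists of $m$ blocks and one extra point $o$. Block $c$ has a secret $s^c$ and a parameter $v^c\in[-1,1]^n$.

| Point | Mass | Value of the function indexed by $v$ | Value of $\eta$ |
|---|---|---|---|
| puzzle point $(c,z)$, $z\in Z$ | $pP(z)/m$ | $\Psi_{v^c}(z)$ | $\eta_{s^c}(z)$ |
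| hint point $(c,i)$, $i\in[n]$ | $\nu/(mn)$ | $\frac12+\sigma v_i^c$ | $\frac12+\sigma s_i^c$ |
| $o$ | $1-p-\nu$ | $1$ | $1$ |

*Part 1.* The Bayes risk is at most $(p+\nu)/2\le\nu$. On the hint points and on $o$, both $\eta$ and every function in the class are at least $1/4$. It remains to prove stability on the puzzle points.

Fix $w\in\mathcal W_K$ and let $v$ minimize the weighted squared loss. If $v_i^c\ne s_i^c$, moving this coordinate toward $s_i^c$ is feasible, so the derivative in that direction is nonnegative. The hint point $(c,i)$ contributes at most

$$-\frac{2\nu\sigma^2}{Kmn}\,|v_i^c-s_i^c|$$

to this derivative. The puzzle points contribute at most $2(p/m)\cdot2\cdot\mathbb E_P|\chi_i|\le4p/(mn)$. Therefore

$$|v_i^c-s_i^c|\le\frac{2Kp}{\nu\sigma^2}=\frac{2R}{T\sigma^2}\le\gamma.$$

Since $\|\chi(z)\|_1\le1$, we get $|\Psi_{v^c}(z)-\Psi_{s^c}(z)|\le\gamma$. The fit thus has the Bayes sign and margin $\gamma$.

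*Part 2.* Draw the $m$ secrets independently from the prior, run the learner, and choose an independent uniform block $c$. When the learner succeeds, it makes at most $N/m$ queries per block on average. Its excess risk on a block's puzzle, measured under $P$, averages at most $\epsilon/p=1/R$. By Markov's inequality, with probability at least $0.97$, block $c$ receives at most $N'=100N/m$ queries and has puzzle excess risk at most $100/R$. Abort the run if block $c$ would receive more than $N'$ queries.

Now change the hint labels of block $c$ to have mean $1/2$. The KL divergence from a sign with mean $1/2\pm\sigma$ to a sign with mean $1/2$ is at most the corresponding $\chi^2$ divergence, which is $4\sigma^2/3$. Condition on the secrets, on $c$, on the unlabeled points and on the learner's coins. By the chain rule and Pinsker's inequality, the law of the run changes in total variation by at most

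$$\sqrt{2\sigma^2N'/3}\le0.03.$$

The modified run can be simulated without knowing $s^c$. Place the given puzzle in block $c$, generate everything else directly, and forward the queries to that puzzle. The output, restricted to that puzzle, has the required accuracy with probability at least $0.94$. □

### 5.2 Information-Theoretic Bounds

**Theorem 5.3.** *There are absolute constants $c,C>0$ with the following property. Let $\gamma\le1/16$, $K\ge1$, $\nu\le1/2$ and $T\ge C$. Consider learners that succeed with $N$ labels, with probability at least $0.99$, on every instance of dimension at most $d$ that satisfies Assumption 2.2 and has Bayes risk at most $\nu$.*

1. *If $d\ge C\ln T$, then $N\ge c\,d\sqrt T/\ln T$. This holds even if success is required only under Assumption 2.3.*
2. *If $d\ge2$, then $N\ge c\,dT^{2/3}$.*

*Proof.* It suffices to treat $\gamma=1/16$. In both parts, $R\le\gamma T/128$ holds once $C$ is large.

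*Part 1.* Let $k=\lceil\sqrt T\rceil$ and $n=\lceil16\ln k\rceil$. There are $u_1,\dots,u_k\in\{\pm1\}^n$ with $\langle u_i,u_j\rangle\le n/2$ for $i\ne j$, because a random pair violates this with probability at most $e^{-n/8}\le k^{-2}$.

Let $P$ be uniform on $Z=[k]$, and let the secret be uniform among the $u_i$. Set $\eta_{u_i}(j)=1$ if $j=i$ and $\eta_{u_i}(j)=-1$ otherwise. Define

$$\Psi_v(j)=\frac12\Big(\frac{\langle v,u_j\rangle}n-\frac34\Big).$$

Then $\Psi_{u_i}(i)=1/8$ and $\Psi_{u_i}(j)\le-1/8$ for $j\ne i$, so this is a puzzle with margin $1/16$.

Apply Lemma 5.2 with $R=200k$ and $m=\lfloor(d-1)/n\rfloor=\Omega(d/\ln T)$. Excess risk $1/(2k)$ requires identifying the positive point. With $q$ queries this has probability at most $(q+1)/k$. Hence either $N>10^{-6}m\gamma T/R$ or $100N/m\ge0.9k-1$. In both cases $N=\Omega(m\sqrt T)$.

*Part 2.* Let $R=T^{1/3}$, $n=1$ and $m=d-1$. Let $Z$ be a single point with $\Psi_v=v$. The secret is a uniform sign, and $\eta_s=s\Delta$ with $\Delta=200/R\le1/2$.

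Excess risk $100/R$ requires identifying $s$. One label carries KL divergence at most $16\Delta^2/3$ between the two secrets. By Pinsker's inequality, success with probability $0.9$ needs $\Omega(R^2)$ labels. Hence either $N=\Omega(mT/R)$ or $N=\Omega(mR^2)$. Both bounds are $\Omega(dT^{2/3})$. □

### 5.3 A Computational Bound

We use a standard hardness assumption that originates in [2]. See [3] for evidence and for its relation to dense noisy parities.

**Assumption 5.4** (Sparse Noisy Parities). *For every constant $C'$ there is an odd $k\ge3$ such that no randomized algorithm running in time $O(n^{C'})$ distinguishes the following two sources with advantage $1/2$ for all large $n$. Both emit independent pairs $(I,b)$, with $I$ a uniform $k$-subset of $[n]$.*

- *Planted: $b=\xi\prod_{i\in I}s_i$. The secret $s\in\{\pm1\}^n$ is uniform and drawn once, and $\xi$ is a fresh sign with mean $1/2$.*
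- *Null: $b$ is an independent uniform sign.*

**Theorem 5.5.** *Suppose Assumption 5.4 holds. For every $\alpha\in(0,1)$ and $C\ge1$ there are constants $\gamma,c>0$ with the following property. Let $\epsilon,\nu,K$ be rational functions of $d$, in the sense of taking rational values computable in time $d^C$, with*

$$\epsilon\ge d^{-C},\qquad\nu\le1/2,\qquad K\ge1,\qquad T\ge1/c.$$

*Consider a learner that runs in time $d^C$, may call the regression oracle, and outputs a classifier evaluable in time $d^C$. It cannot, for all large $d$, succeed with probability $0.99$ using $c\,d^{1-\alpha}T$ labels on every instance of dimension $d$ that satisfies Assumptions 2.2 and 2.3 and has Bayes risk at most $\nu$.*

*Proof.* Let $k$ be odd, to be fixed at the end. Put $L=k+1$ and $\gamma=1/(4L)$.

*The puzzle.* A point $z=((i_1,a_1),\dots,(i_L,a_L))$ consists of $L$ distinct indices in $[n]$ and $L$ signs. Both $P$ and the prior are uniform. Write $t_j=a_js_{i_j}$ and $\pi(t)=\big(\prod_jt_j\big)\cdot\frac1L\sum_jt_j$. Define

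$$\eta_s(z)=\frac14\Big(\pi(t)-1+\frac1L\Big),\qquad\Psi_v(z)=\frac12\Big(\frac1L\sum_ja_jv_{i_j}-1+\frac1L\Big).$$

If all $t_j=1$, then $\eta_s=\gamma$ and $\Psi_s=2\gamma$. If all $t_j=-1$, then $\pi=-1$, because $L$ is even. In every other case $|\pi|\le1-2/L$. So $\eta_s\le-\gamma$ and $\Psi_s\le-2\gamma$ unless all $t_j=1$. Also $|\Psi_v|\le1$, $\|\chi\|_1=1/2$ and $\mathbb E|\chi_i|=1/(2n)$. This is therefore a puzzle with margin $\gamma$ and $|\eta_s|\ge\gamma$.

*Generating its examples.* Given $(I,b)$, order $I$ at random. Insert a uniform index from outside $I$ at a uniform position $j_0$, and attach uniform signs. The resulting $z$ has law $P$ and is independent of $j_0$. Let $b'=b\prod_{j\ne j_0}a_j$. With probability $1/2$ set $y=b'$. Otherwise let $y$ be an independent sign with mean $-(1-1/L)/2$.

For the planted source, $b'=\xi\,t_{j_0}\prod_jt_j$. Hence $\mathbb E[b'\mid z]=\pi(t)/2$ and $\mathbb E[y\mid z]=\eta_s(z)$. For the null source, $y$ is independent of $z$ and has negative mean.

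*The distinguisher.* Put $\Gamma(h)=\mathbb E[y\,\mathbb 1\{h(z)=1\}]$ and $\Gamma^*=2^{-L}\gamma$. For the planted source, the excess risk of $h$ is $\Gamma^*-\Gamma(h)$. For the null source, $\Gamma(h)\le0$ for every $h$. Choose

$$r=\lceil1/\alpha\rceil,\quad m=n^{r-1},\quad d=n^r+1,\quad R=200/\Gamma^*,\quad c=10^{-6}\gamma/(2R).$$

Then $m\ge d^{1-\alpha}/2$ and $R\le\gamma T/128$. A learner contradicting the theorem thus meets the conditions of Lemma 5.2. For the planted source it produces $h$ with $\Gamma(h)\ge\Gamma^*/2$, with probability at least $0.9$.

Run this simulation with the time limits enforced, and answer "null" if it aborts. Otherwise estimate $\Gamma(h)$ to within $\Gamma^*/5$, with confidence $0.95$, from $O(1/\Gamma^{*2})$ fresh examples. Answer "planted" if the estimate exceeds $\Gamma^*/4$. The advantage is greater than $1/2$.

The parameter set is a cube. Each oracle call is therefore a convex quadratic program with box constraints, which is solvable in polynomial time. The distinguisher runs in time $O_k(n^{C'})$, where $C'$ depends on $\alpha$ and $C$ but not on $k$. Choosing $k$ for this $C'$ contradicts Assumption 5.4. □

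## 6 Intermediate Lemmas

Fix $w\in\mathcal W_K$, an i.i.d. sample of size $n$, and $B\ge2d\ln(en)+\ln(1/\delta')$. Write $w_t=w(x_t)$ and $\phi_t=\phi(x_t)$. Let $A_t$ and $\tau_t$ be as in Fit, and put $A=A_n$.

For independent $X_i\in[0,1]$, the inequality $e^x\le1+2x$ on $[0,1]$ and Markov's inequality give, with probability at least $1-\delta'$,

$$\textstyle\sum_iX_i\le2\sum_i\mathbb EX_i+\ln(1/\delta').\tag{7}$$

### 6.1 Concentration Lemmas

The first lemma is the usual fast rate for convex least squares, in weighted form.

**Lemma 6.1.** *Let $\bar v$ minimize $\sum_tw_t(\langle v,\phi_t\rangle-y_t)^2$ over $V$. There is an absolute constant $C$ such that, with probability at least $1-\delta'$, we have $\|\bar v-v_w\|_A^2\le CB$ and*

$$n\|\langle v,\phi\rangle-f_w\|_w^2\le2\|v-v_w\|_A^2+CB\qquad\text{for all }v\in V.$$

*Proof.* For $f\in\mathcal F$, let

$$X_f=w(f-f_w)^2,\qquad Y_f=w\big[(f-y)^2-(f_w-y)^2\big].$$

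Optimality of $f_w$ over a convex set gives $\mathbb E[w(f-f_w)(f_w-y)]\ge0$, so $\mathbb EY_f\ge\mathbb EX_f$. Also $Y_f^2\le16X_f$. Thus each $W\in\{X_f,Y_f\}$ satisfies $|W|\le4$ and $\mathbb EW^2\le16\,\mathbb EW$.

The class lies in the unit ball of a normed space of dimension at most $d$. It therefore has a sup-norm $1/n$-net of size at most $(3n)^d$. Both variables are $4$-Lipschitz in $f$. Bernstein's inequality on the net gives, simultaneously for all $f$ and both choices of $W$,

$$\Big|\frac1n\sum_tW_t-\mathbb EW\Big|\le\frac12\mathbb EW+O(B/n).$$

Taking $W=X_f$ proves the second claim. For $\bar f=\langle\bar v,\phi\rangle$, the empirical mean of $Y_{\bar f}$ is nonpositive. Hence $\mathbb EX_{\bar f}\le\mathbb EY_{\bar f}=O(B/n)$. Applying the display to $X_{\bar f}$ proves the first claim. □

**Lemma 6.2.** *With probability at least $1-2\delta'$, we have $\sum_t\tau_t\le B$ and*

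$$\mathbb P_x[w(x)=1,\ \ell_A(x)\ge s]\le\frac{8B}{ns}\qquad\text{for all }s\in(0,1].$$

*Proof.* Let $\psi(u)=u/(1+u)$, with $\psi(\infty)=1$. The rank-one update formula gives

$$\tau_t=\psi\big(w_t\ell_{A_{t-1}}(x_t)\big)\in[0,1].$$

Let $\mathcal G_t$ be generated by the unordered collection $\{x_1,\dots,x_t\}$ and by $x_{t+1},\dots,x_n$. The variables $\tau_{t+1},\dots,\tau_n$ are $\mathcal G_t$-measurable. By exchangeability,

$$\mathbb E[\tau_t\mid\mathcal G_t]=\operatorname{tr}(A_t^+A_t)/t\le d/t.$$

So $\mathbb E[e^{\tau_t}\mid\mathcal G_t]\le e^{2d/t}$. Conditioning successively on $\mathcal G_1,\dots,\mathcal G_n$ yields $\mathbb E\exp(\sum_t\tau_t)\le(en)^{2d}$. By Markov's inequality, $\sum_t\tau_t\le B$ with probability at least $1-\delta'$.

Next let $\mu_t=\mathbb E[\tau_t\mid x_1,\dots,x_{t-1}]$. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E\exp(\sum_t(\mu_t/2-\tau_t))\le1$. Outside a further event of probability $\delta'$, it follows that

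$$\textstyle\sum_t\mu_t\le2B+2\ln(1/\delta')\le4B.$$

Because $A_{t-1}\preceq A$, each $\mu_t$ is at least $\mathbb E_x\psi(w(x)\ell_A(x))$. This expectation is therefore at most $4B/n$. Finally, $\psi(s)\ge s/2$ for $s\le1$, and Markov's inequality gives the claim. □

We also use the following consequence of the Vapnik–Chervonenkis relative deviation inequalities.

**Lemma 6.3** (see [5, Section 5]). *There is an absolute constant $C$ such that the following holds for $\epsilon'\le1/2$. Take a family of sets of VC dimension at most $d$, and let $\hat{\mathbb P}$ be the empirical measure of at least $C(d\ln(1/\epsilon')+\ln(1/\delta''))/\epsilon'$ i.i.d. points. With probability at least $1-\delta''$, every set $E$ in the family satisfies*

$$\mathbb P[E]\le2\hat{\mathbb P}[E]+\epsilon',\qquad\hat{\mathbb P}[E]\le2\mathbb P[E]+\epsilon'.$$

### 6.2 The Subsampled Fit

**Lemma 6.4.** *There is an absolute constant $C_0\ge1$ such that, for any fixed $g:\mathcal X\to[-1,1]$ and $a\ge0$, the call $\mathrm{Fit}(w,g,a,n)$ has the following properties with probability at least $1-6\delta'$.*

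*(a) $\mathbb P_x[w(x)=1,\ \ell_A(x)\ge s]\le8B/(ns)$ for all $s\in(0,1]$.*

*(b) It queries at most $3J(B+an)$ labels.*

*(c) If $\mathbb E[w(y-g)^2]\le a$, then $\|\hat v-v_w\|_A^2\le C_0B$ and $\|\hat f-f_w\|_w^2\le C_0B/n$.*

*Proof.* Work on the events of Lemmas 6.1 and 6.2, which together fail with probability at most $3\delta'$. Part (a) is contained in Lemma 6.2.

Given the sample, $\sum_{t,j}Q_t^j$ has mean at most $J\kappa B=J(B+an)$. Part (b) follows from (7), with failure probability $\delta'$.

For part (c), let $r_t=y_t-g(x_t)$. Apply (7) to $w_tr_t^2/4$. Except with probability $\delta'$,

$$\textstyle\sum_tw_tr_t^2\le2an+4B\le4\kappa B.$$

Condition on the whole sample, including the labels that were not queried. Define

$$\zeta^j=\sum_tw_t(\tilde y_t^j-y_t)\phi_t.$$

This vector lies in the range of $A$. Adding the first-order optimality conditions of $v^j$ and $\bar v$ over the convex set $V$ gives

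$$\|v^j-\bar v\|_A^2\le\langle\zeta^j,v^j-\bar v\rangle.$$

Hence $\|v^j-\bar v\|_A\le\|\zeta^j\|_{A^+}$.

The summands of $\zeta^j$ are independent and centered. They vanish if $q_t=1$. They also vanish if $q_t=0$, since then $\phi_t=0$. For the remaining terms, $q_t=\kappa\tau_t$ and $w_t\ell_A(x_t)\le\tau_t$. Therefore

$$\mathbb E\|\zeta^j\|_{A^+}^2\le\sum_{t:\,0<q_t<1}\frac{w_t^2r_t^2\,\ell_A(x_t)}{q_t}\le\frac1\kappa\sum_tw_tr_t^2\le4B.$$

By Markov's inequality, each $v^j$ lies within $4\sqrt B$ of $\bar v$ in $\|\cdot\|_A$ with probability at least $3/4$. These events are independent across $j$. By Hoeffding's inequality, more than half of them occur, except with probability $e^{-J/8}\le\delta'$.

In that case the ball chosen in step 4 of Fit has radius at most $8\sqrt B$. It contains a member of this majority, so $\|\hat v-\bar v\|_A\le12\sqrt B$. The first claim of Lemma 6.1 now gives $\|\hat v-v_w\|_A^2=O(B)$, and the second gives $\|\hat f-f_w\|_w^2=O(B/n)$. □
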